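\documentclass[12pt, letterpaper]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The number of jumps executed by receding horizon control of hybrid systems with controlled jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A hybrid model predictive controller can be discouraged from jumping by a cost of order $h$ on each planned jump, or by a cap $m$ on the number of jumps in a plan. Both measures act on the plans. This work asks how many jumps are actually executed when an optimal plan is recomputed every $\tau$ time units. The systems considered are smooth, may jump at any time and state, have no state or terminal constraints, and have affine resets with finitely many compositions (for example, no resets). It is shown that a closed loop which stays in a given ball executes at most $C(1+L)\big(h^{-1/2}+(mh+\tau)^{-1}\big)$ jumps in time $L$, with $C$ independent of $h\le1$, $m$, and $\tau$. For small $h$, $m\geq2$, and $\tau\le\sqrt h$, this order is attained, from a suitable initial state, by one of two fixed affine systems with quadratic costs. In one of them, imposing the cap raises the number of executed jumps from $O(h^{-1/2})$ to the order $1/h$ when $m$ is fixed and $\tau\le h$. The other is a thermostat which switches at a rate of order $h^{-1/2}$ although no plan contains more than two jumps.
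\end{abstract}

\section{Introduction}
The state of a hybrid system evolves through flows and jumps. In many applications a jump is the movement of a valve, a relay, or a power switch, and each one causes wear or dissipates energy. The frequency of the jumps is therefore one of the main measures by which a hybrid controller is judged.

Receding horizon control, or model predictive control (MPC), has been developed for hybrid systems through mixed integer programming \cite{BM}, hybrid time domains \cite{SA}, and the hybrid maximum principle \cite{Tav}. In the last of these works, Tavassoli optimizes the jump instants in continuous time and makes the search over discrete sequences finite in two ways. One is to restrict the length of the sequence \cite[Corollary~1]{Tav}. The other is to charge at least $h$ for each jump, so that a plan of cost $J$ contains at most $J/h$ jumps \cite[proof of Theorem~2]{Tav}. Both statements concern a single plan. The controller, however, discards its plan after a short period $\tau$, and every new plan may begin with a jump.

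The trade-off between cost and number of jumps has mostly been studied in open loop, for example through rounding of relaxed controls \cite{SBD} and total variation penalties \cite{CGPT}. A square-root dependence on a fixed cost already appears in the lot size formula of Harris \cite{Har}. Such results do not apply to an MPC closed loop, which is pieced together from solutions of different problems. In closed loop, switching is commonly limited by additional mechanisms, such as dwell time constraints carried from one step to the next \cite{CL}, a rounding grid \cite{MK}, or a constraint on a filtered switching frequency \cite{HKDG}. For a jump cost alone, the usual telescoping of the value function (as in \cite{GR}) gives $O(1/h)$ executed jumps per unit time. This is the rate of a sliding mode with a hysteresis of width $h$. We are not aware of a better general bound which is uniform in $\tau$, or of a result on the effect of a cap on this rate.

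In this work, the worst-case rate of executed jumps is found to be of the order
\begin{equation}
\label{E:LAW}
\frac{1}{\sqrt h}+\frac{1}{mh+\tau},
\end{equation}
where $m\le\infty$ is the number of jumps allowed in a plan. The upper bound holds for closed loops in a given ball, for smooth systems with controlled jumps, no state or terminal constraints, and affine resets having finitely many compositions. It requires no convexity, controllability, or uniqueness of the plans. The matching lower bounds hold for small $h$, $m\ge2$, and $\tau\le\sqrt h$, and use affine systems with quadratic costs. Thus, without a cap, replanning can turn plans with two jumps into a rate of order $h^{-1/2}$, but into nothing worse, however fast it is done. The cap enters (\ref{E:LAW}) in the denominator: allowing fewer jumps in the plans can make the plant jump more often.

The proof compares short windows of the closed loop with plans for a slightly shorter horizon. The comparison has a first order error on each window, but these errors cancel when all positions of the window are averaged. Two classical tools are used. One is the semiconcavity of an infimum of smooth functions \cite{CS}, and the other is the use of Carath\'eodory's theorem to build chattering controls \cite{Gam}. The idea that semiconcavity or convexity in the state can exclude sliding appears, in qualitative form and without jump costs, in \cite{Rif,BCC}. Here it is semiconcavity in the length of the horizon that is used.

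Section~\ref{S:PB} formulates the problem and Section~\ref{S:UB} proves the upper bound. Section~\ref{S:CAP} shows that the second term of (\ref{E:LAW}) is attained. Unbounded inputs, contracting resets, and inexact plans are treated in Section~\ref{S:RX}. The case study in Section~\ref{S:CS} shows that the first term is attained.

\textit{Notation}: The symbol $|\cdot|$ stands for the Euclidean norm, the induced matrix norm, or the measure of a set. Balls are closed. An affine map $R$ has the linear part $DR$ and the norm $\|R\|=|DR|+|R(0)|$. We write $d_+=\max(d,0)$ and $1/\infty=0$.

\section{Hybrid MPC Problem}
\label{S:PB}
We use the framework of \cite{Tav} in the case of controlled switching \cite[Remark~1]{Tav}, which is also the setting of its case study. All domains and guard sets are then the whole state space.

\subsection{Hybrid system and cost functional}

\begin{definition}
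A hybrid system with controlled jumps consists of
\begin{itemize}
\item a finite directed multigraph, possibly with loops, whose vertices $q\in Q$ are the discrete states and whose edges $\theta\in\Theta$ are the transitions,
\item a nonempty compact set of inputs $U\subset\mathbb{R}^{n_u}$,
\item vector fields $f_q:\mathbb{R}^{n_x}\times U\to\mathbb{R}^{n_x}$ for $q\in Q$,
\item affine reset maps $R_\theta:\mathbb{R}^{n_x}\to\mathbb{R}^{n_x}$ for $\theta\in\Theta$.
\end{itemize}
\end{definition}

\begin{definition}
An execution $E$ of duration $S\geq0$ from the state $z=(q_0,x)$ is given by a path $\theta_1\cdots\theta_n$ through vertices $q_0,\dots,q_n$, instants $0\le t_1\le\cdots\le t_n\le S$, and a measurable input $u:[0,S]\to U$. The continuous state starts at $x$, changes from $x_i^-$ to $R_{\theta_i}(x_i^-)$ at $t_i$, and obeys $\dot x=f_{q_i}(x,u)$ when $i$ jumps have been made. We write $n(E)=n$.
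\end{definition}

Unlike \cite{Tav}, we admit simultaneous jumps and jumps at time zero, since otherwise optimal instants need not exist. If $x^e$ is the final continuous state, the cost of $E$ is
\begin{align*}
J(E)&=J_f(E)+J_d(E)+\psi_{q_n}(x^e),\\
J_f(E)&=\int_0^S l_{q(t)}(x(t),u(t))\,dt,\qquad J_d(E)=h\sum_{i=1}^n\kappa_{\theta_i}(x_i^-),
\end{align*}
where $h\in(0,1]$ is the jump weight. The cost of a jump may depend on the transition and the state, but not on the index $i$.

For a path $w$, let $R_w$ be the composition of the resets along $w$, which is the identity if $w$ is empty. Let $\mathcal R$ be the set of all these maps.

\begin{assumption}
\label{A:1}
The functions $f_q$, $l_q$, $\psi_q$, $\kappa_\theta$ and their first two derivatives with respect to $x$ are continuous. The ratio $|f_q(x,u)|/(1+|x|)$ is bounded, and $l_q\ge0$, $\psi_q\ge0$, $\kappa_\theta\ge1$. The set $\mathcal R$ is bounded.
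\end{assumption}

The main case is that of finite $\mathcal R$. It includes switched systems without resets, and resets which copy or permute coordinates, change their signs, or set them to constants.

For $\eta\geq0$, let $K(\eta)$ be the least positive integer such that for every path $w$ there is a path $w'$ with the same end vertices, at most $K(\eta)$ edges, and $\|R_w-R_{w'}\|\le\eta$. Partitioning $\mathcal R$ into finitely many sets of diameter at most $\eta$ shows that $K(\eta)<\infty$ for $\eta>0$. If $\mathcal R$ is finite, then also $K(0)<\infty$.

\subsection{The closed loop and the problem statement}
Fix a prediction horizon $T>0$, a cap $m\in\{1,2,\dots,\infty\}$, and a controller period $\tau\in(0,T]$. The value function is
\[
V(S,z)=\inf\{J(E): E\text{ starts from }z,\text{ has duration }S,\text{ and }n(E)\le m\}.
\]
An execution which attains $V(T,z)$ is called a \emph{plan} from $z$. The cap is thus a constraint of the optimization, rather than an interruption of the search as in \cite[Corollary~1]{Tav}.

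\begin{definition}
A closed loop of length $L=\ell\tau$ consists of states $z_0,\dots,z_\ell$ and plans $E_k$ from $z_k$, $0\le k<\ell$, such that $z_{k+1}$ is reached by applying the input of $E_k$ on $[0,\tau)$ and the jumps of $E_k$ with $t_i<\tau$. The number of these jumps is $n_k$, and $N(L)=\sum_{k<\ell}n_k$. The closed loop stays in a set $X$ if $z_k\in Q\times X$ for all $k$.
\end{definition}

If there are several plans from a state, any of them may be selected. For systems without continuous inputs, plans always exist, because only finitely many paths can compete and the cost is continuous in the instants.

\begin{problem}
\label{PB:1}
Determine how large $N(L)$ can be, in terms of $h$, $m$, and $\tau$, for closed loops which stay in a given ball $X$.
\end{problem}

\section{Bounding the Number of Executed Jumps}
\label{S:UB}
Assumption~\ref{A:1} is in force in this section. The letter $C$ and the symbol $O(\cdot)$ denote constants which depend only on the system, the functions $l$, $\psi$, $\kappa$, the horizon $T$, and the ball under consideration. We fix $\eta\geq0$ with $K=K(\eta)<\infty$, and put
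\begin{equation}
\label{E:OM}
M=(n_x+3)K,\qquad \omega_0=\eta+Kh,\qquad \omega=\omega_0+K^2/m^2.
\end{equation}
No constant depends on $h$, $m$, $\tau$, $L$, or $\eta$.

\subsection{Dependence on the horizon}
A \emph{schedule} is a path together with instants $0\le s_1\le\cdots\le s_n\le1$ and an input on $[0,1]$. Stretching time by the factor $S$ and choosing an initial point $x$ turns a schedule into an execution.

\begin{lemma}
\label{LM:1}
Let $X$ be a ball. For every schedule with $n$ jumps, the states of the execution at each normalized time and its cost $J_f$ are bounded by $C$, together with their first two derivatives with respect to $(S,x)\in[0,T]\times X$. The same holds for $J$ with the bound $C(1+hn)$.
\end{lemma}

\begin{proof}
Let $R_{j,i}\in\mathcal R$ be the composition of the resets with indices $j+1,\dots,i$, and let $j(r)$ be the number of jumps before the normalized time $r$. Since the resets are affine, the state at normalized time $s$ after $i$ jumps is
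\begin{equation}
\label{E:VOL}
\xi_i(s)=R_{0,i}(x)+S\int_0^s DR_{j(r),i}\,f_{q_{j(r)}}\big(\xi_{j(r)}(r),u(r)\big)\,dr .
\end{equation}
The boundedness of $\mathcal R$, the growth condition on $f$, and Gronwall's inequality give $|\xi_i(s)|\le C$. Differentiating (\ref{E:VOL}) once, and then twice, gives linear integral equations whose kernels and forcing terms are bounded by the preceding estimates. Gronwall's inequality bounds these derivatives as well. The statements on the costs follow from the chain rule.
\end{proof}

From now on, $Y\supset X$ is a ball containing all continuous states of all executions of duration at most $T$ from $Q\times X$. A closed loop is itself an execution. Hence, on a given time interval and from a given bounded set, all closed loops stay in a ball independent of $h$, $m$, and $\tau$.

\begin{lemma}
\label{LM:2}
There is a constant $C_0$ such that, for $S\in[0,T]$ and $z\in Q\times X$, we have $0\le V(S,z)\le C_0$ and the infimum defining $V$ can be restricted to $h\,n(E)\le C_0$. On this set, $V$ is Lipschitz in $(S,x)$ with constant $C$. Moreover, if $p$ is a positive integer and $\delta=p\tau\le T$, then
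\begin{equation}
\label{E:SC}
V(T,z)-V(T-\delta,z)\ \geq\ p\,\big[V(T,z)-V(T-\tau,z)\big]-C\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $C_0$ bound the costs of the executions without jumps. A schedule with $hn>C_0$ costs more than $C_0$ for all $(S,x)$ and can be discarded. By Lemma~\ref{LM:1}, the costs of the remaining schedules have uniformly bounded first and second derivatives. Hence their infimum is Lipschitz, and $g(S)=V(S,z)-CS^2$ is concave. The inequality $g(T)-g(T-p\tau)\ge p\,[g(T)-g(T-\tau)]$ implies (\ref{E:SC}).
\end{proof}

\subsection{Removing jumps from a short part of an execution}
When an execution is split into consecutive parts, a part may be empty and a split may fall between two simultaneous jumps.

\begin{lemma}
\label{LM:3}
Let $E$ be an execution of duration at most $T$ from $Q\times X$, split into parts $E^1,E^2,E^3$, where $E^2$ has duration $\delta$. Then there is an execution $\tilde E$ with the same initial state and duration such that
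\begin{align*}
n(\tilde E)&\le n(E)-n(E^2)+M,\\
J(\tilde E)&\le J(E)-J_d(E^2)+C\big(1+h\,n(E^3)\big)(\delta^2+\eta)+CKh .
\end{align*}
\end{lemma}

\begin{proof}
Count time and jumps from the beginning of $E^2$. Let $x\in Y$ be its initial point, $x^e$ its final point, $n$ its number of jumps, and $j(t)$ the number of its jumps before time $t$. By (\ref{E:VOL}), its state after $j$ jumps is $R_{0,j}(x)+O(\delta)$. Substituting this in (\ref{E:VOL}) and in the running cost gives
\begin{equation}
\label{E:EXP}
\big(x^e,J_f(E^2)\big)=\big(R_{0,n}(x),0\big)+\int_0^\delta g(t)\,dt+O(\delta^2),
\end{equation}
where, with $j=j(t)$,
\[
g(t)=\Big(DR_{j,n}\,f_{q_j}\big(R_{0,j}(x),u(t)\big),\ l_{q_j}\big(R_{0,j}(x),u(t)\big)\Big)\in\mathbb{R}^{n_x+1}.
\]
In finite dimension, the mean of an integrable function lies in the convex hull of its range. By Carath\'eodory's theorem there are times $r_1\le\cdots\le r_{n_x+2}$ in $[0,\delta]$, and numbers $\delta_i\ge0$ with sum $\delta$, such that $\int_0^\delta g\,dt=\sum_i\delta_i\,g(r_i)$.

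Cut the path of $E^2$ at the positions $j(r_i)$. This produces $n_x+3$ subpaths. Replace each by a path with the same end vertices, at most $K$ edges, and a reset within distance $\eta$. Form a new part which traverses each new subpath instantaneously and, at the $i$th cut, flows for the time $\delta_i$ with the constant input $u(r_i)$. It has duration $\delta$, at most $M$ jumps, and the same final discrete state as $E^2$.

The compositions of the resets before and after each cut have changed by $O(\eta)$, because each consists of at most $n_x+3$ maps from the bounded set $\mathcal R$. The same is true of the total composition. Applying (\ref{E:EXP}) to the new part therefore shows that its final point and running cost differ from those of $E^2$ by $O(\delta^2+\eta)$. Its jump cost is at most $CKh$.

Let $\tilde E$ consist of $E^1$, the new part, and the input and jumps of $E^3$. The old and new initial points of the third part lie in $Y$. Lemma~\ref{LM:1}, applied on $Y$, bounds the change in its cost, including the terminal cost, by $C(1+h\,n(E^3))(\delta^2+\eta)$.
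\end{proof}

The next lemma is a dynamic programming inequality in which the first part of the motion neither pays for its jumps nor obeys the cap.

\begin{lemma}
\label{LM:4}
Suppose that $\omega\le1$. Let $E$ be an execution of duration $\delta\le T$ from $z$ to $z'$, both in $Q\times X$, with any number of jumps. Then
\[
V(T,z)\le J_f(E)+V(T-\delta,z')+C(\delta^2+\omega).
\]
\end{lemma}

\begin{proof}
If $m<2M$, then $\omega\ge(2n_x+6)^{-2}$ and the claim follows from $V\le C_0$. Assume that $m\geq2M$. Let $F$ be an execution of duration $T-\delta$ from $z'$ with $n(F)\le m$ and $h\,n(F)\le C_0$. Apply Lemma~\ref{LM:3} to $E$ followed by $F$, with $E^2=E$ and $E^3=F$. The result $F'$ satisfies
\[
J(F')\le J_f(E)+J(F)+C(\delta^2+\omega),\qquad n(F')\le m+M,
\]
and $h\,n(F')\le C_0+Mh\le C$.

If $n(F')>m$, then $F'$ contains at least $\lfloor m/(2M)\rfloor\ge m/(4M)$ disjoint blocks of $2M$ consecutive jumps. One of these blocks spans a time of at most $4MT/m$. Applying Lemma~\ref{LM:3} to that block removes at least $M$ jumps and raises the cost by at most $C(K^2/m^2+\eta+Kh)=C\omega$. In either case we obtain an execution from $z$ which obeys the cap. Taking the infimum over $F$ completes the proof.
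\end{proof}

\subsection{Averaging over the windows of the closed loop}

\begin{lemma}
\label{LM:5}
Every closed loop which stays in $X$ satisfies
\begin{equation}
\label{E:TRIV}
hN(L)\le C(1+L).
\end{equation}
If $\omega\le1$, $p$ is a positive integer, and $\delta=p\tau\le T$, then it also satisfies
\begin{equation}
\label{E:AVG}
hN(L)\le C(1+L)\big(\delta+\omega/\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $I_k$ be the running cost incurred in the $k$th period, and put
\[
v_k=V(T,z_k),\qquad e_k=V(T,z_k)-V(T-\tau,z_k).
\]
By Lemma~\ref{LM:2}, $|e_k|\le C\tau$. The discarded part of $E_k$ is an execution of duration $T-\tau$ from $z_{k+1}$ which obeys the cap. Hence $v_k\ge I_k+hn_k+V(T-\tau,z_{k+1})$, that is,
\begin{equation}
\label{E:STEP}
hn_k\le v_k-v_{k+1}-I_k+e_{k+1}.
\end{equation}
Summation over $k$ gives (\ref{E:TRIV}).

The closed loop between $z_k$ and $z_{k+p}$ is an execution of duration $\delta$. Lemma~\ref{LM:4}, followed by (\ref{E:SC}) at $z_{k+p}$, gives
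\[
v_k-\sum_{j=0}^{p-1}I_{k+j}\le V(T-\delta,z_{k+p})+C(\delta^2+\omega)\le v_{k+p}-p\,e_{k+p}+C(\delta^2+\omega).
\]
Combining this with the sum of (\ref{E:STEP}) over the same periods, we obtain
\begin{equation}
\label{E:WIN}
h\sum_{j=0}^{p-1}n_{k+j}\le\sum_{j=1}^{p}\big(e_{k+j}-e_{k+p}\big)+C(\delta^2+\omega).
\end{equation}
The same inequality holds for shorter windows. Therefore any block of at most $p$ periods contributes at most $C(\delta+\omega)$ to $hN(L)$. This proves (\ref{E:AVG}) if $\ell\le p$.

If $\ell>p$, we sum (\ref{E:WIN}) over $k=0,\dots,\ell-p$. For each $j$, all but the boundary terms cancel:
\[
\sum_{k=0}^{\ell-p}\big(e_{k+j}-e_{k+p}\big)=\sum_{i=j}^{p-1}e_i-\sum_{i=\ell-p+j+1}^{\ell}e_i\ \le\ C\delta .
\]
On the left side of the summed inequality, each $n_i$ with $p-1\le i\le\ell-p$ occurs exactly $p$ times. The other indices lie in two blocks of fewer than $p$ periods. Dividing by $p$ and adding the contributions of these blocks, we find
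\[
hN(L)\le C\delta+C\,\frac{\ell}{p}\,(\delta^2+\omega)+C(\delta+\omega).
\]
Since $\ell/p=L/\delta$ and $\delta\le T$, this implies (\ref{E:AVG}).
\end{proof}

For long controller periods it is enough to examine the plans separately.

\begin{lemma}
\label{LM:6}
Every closed loop which stays in $X$ satisfies $hN(L)\le CL\big(\sqrt{\omega_0}+\omega_0/\tau\big)$.
\end{lemma}

\begin{proof}
Consider a part of a plan with duration at most $\sqrt{\omega_0}$ and with $n$ jumps. If $n\le M$, then $hn\le C\omega_0$. If $n>M$, the execution given by Lemma~\ref{LM:3} obeys the cap, so it is not cheaper than the plan. As the whole plan has at most $C_0/h$ jumps, this again gives $hn\le C\omega_0$. Each of the $L/\tau$ periods is covered by at most $1+\tau/\sqrt{\omega_0}$ such parts.
\end{proof}

\subsection{The upper bound}

\begin{theorem}
\label{TH:1}
Let Assumption~\ref{A:1} hold, and fix the horizon $T$ and a ball $X$. There is a constant $C$ such that, for all $h\in(0,1]$, $m\in\{1,2,\dots,\infty\}$, and $\tau\in(0,T]$, every closed loop which stays in $X$ satisfies
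\begin{equation}
\label{E:GEN}
hN(L)\le C(1+L)\sqrt{\eta+K(\eta)h+K(\eta)^2/m^2}
\end{equation}
for every $\eta\geq0$ with $K(\eta)<\infty$. If $\mathcal R$ is finite, then
\begin{equation}
\label{E:MAIN}
N(L)\le C(1+L)\left(\frac1{\sqrt h}+\frac1{mh+\tau}\right).
\end{equation}
\end{theorem}

\begin{proof}
If $\omega>1$, then (\ref{E:GEN}) follows from (\ref{E:TRIV}). If $\tau>T\sqrt\omega$, it follows from Lemma~\ref{LM:6}. In the remaining case take $p=\lfloor T\sqrt\omega/\tau\rfloor$. Then $\frac12T\sqrt\omega\le\delta\le T\sqrt\omega\le T$, and (\ref{E:AVG}) gives (\ref{E:GEN}).

If $\mathcal R$ is finite, take $\eta=0$, so that $K$ depends only on the system. Inequality (\ref{E:GEN}) and Lemma~\ref{LM:6} together yield
\[
N(L)\le C(1+L)\left(\frac1{\sqrt h}+\min\Big\{\frac1{mh},\frac1\tau\Big\}\right),
\]
and the minimum is at most $2/(mh+\tau)$.
\end{proof}

Thus, for finite $\mathcal R$, any cap $m\ge h^{-1/2}$ gives the same order of guarantee as no cap. For bounded $\mathcal R$, (\ref{E:GEN}) shows that $hN(L)/(1+L)\to0$ as $h\to0$ and $m\to\infty$, uniformly in $\tau$ and $L$.

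\section{Effect of the Cap on the Planned Jumps}
\label{S:CAP}
A capped controller recovers its full allowance of jumps at every step. It may therefore spend its last jump on an action which excludes an alternative, find the alternative open again one period later, and repeat this indefinitely. The following construction uses this effect.

\begin{theorem}
\label{TH:2}
There is an affine system without continuous inputs, with finite $\mathcal R$, nonnegative quadratic costs, $\kappa_\theta=1$, and $T=1$, together with a ball $X$, which has the following property. Whenever $mh+\tau\le\sqrt h/11$, there is an initial state, depending on $h$, $m$, and $\tau$, from which every closed loop stays in $X$ and satisfies
\[
N(L)\geq\frac{L}{12(mh+\tau)}-1 .
\]
\end{theorem}

\begin{proof}
The continuous state is $(x_1,x_2,y,\epsilon,a,\gamma)$, and the last three coordinates never change. The system is the product of three components with two discrete states each. A transition acts on one component, and the costs of the components are added. Costs which are not listed are zero, and resets which are not listed are the identity.
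\begin{itemize}
\item The first component has the states $\mathsf A,\mathsf A'$, with $\dot x_1=1$ and $\dot x_2=0$. Its transitions are the \emph{turn} $\mathsf A\to\mathsf A$, with the reset $(x_1,x_2)\mapsto(-x_2,x_1)$, and the \emph{exit} $\mathsf A\to\mathsf A'$. Its costs are $l_{\mathsf A'}=1$ and
\[
\psi_{\mathsf A}=(\epsilon+x_1-1+2x_2)^2,\qquad \psi_{\mathsf A'}=\big(\epsilon-a+3(x_1-1)-x_2\big)^2 .
\]
\item The second has the states $\mathsf B,\mathsf B'$, with $\dot y=1-y$. Its transitions are $\mathsf B\to\mathsf B'$ and $\mathsf B'\to\mathsf B$, and the latter resets $y$ to zero. Its costs are $l_{\mathsf B}=\frac12(y+1)^2$ and $l_{\mathsf B'}=l_{\mathsf B}+1$.
\item The third has the single transition $\mathsf C\to\mathsf C'$, and the costs $\psi_{\mathsf C}=\gamma^2$ and $l_{\mathsf C'}=1$.
\end{itemize}
The set $\mathcal R$ has eight elements. The last two components serve to absorb all but one of the allowed jumps. Choose
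\[
\epsilon=\frac1{3m},\qquad a=3mh+\tau,\qquad \nu=\Big\lfloor\frac{m-1}2\Big\rfloor,
\]
with $\gamma=0$ for odd $m$ and $\gamma=2$ for even $m$. The hypothesis gives $m\le1/(11\sqrt h)$, and so $36ma\le108m(mh+\tau)<1$. Consequently,
\begin{equation}
\label{E:PAR}
\tau\le a\le\epsilon/12,\qquad h\le\epsilon a\le\epsilon^2/12 .
\end{equation}
Let $Z$ be the set of states with these values of $\epsilon,a,\gamma$, the discrete state $(\mathsf A,\mathsf B,\mathsf C)$, and
\[
|x_1|\le2a,\qquad a\le x_2\le2a,\qquad 0\le y\le1 .
\]
All such continuous states lie in a fixed ball $X$. We determine the plans from $Z$.

\emph{The first component with at most one jump.} Put $b=\epsilon+2x_1-x_2$. By (\ref{E:PAR}), $\epsilon/2\le b\le5\epsilon/4$ and $b+x_1-a>0$. The possible costs are
\begin{align*}
&(b+3x_2-x_1)^2 &&\text{without a jump},\\
&(b+s)^2+h &&\text{for a turn at time }s,\\
&(b+x_1-a)^2+h+1-s &&\text{for an exit at time }s.
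\end{align*}
The first is at least $(b+a)^2>b^2+\epsilon a\ge b^2+h$, so it is never optimal. The optimal choice is the exit at time $1$ if $x_1<a$, the turn at time $0$ if $x_1>a$, and either of these if $x_1=a$. The optimal cost $\alpha$ satisfies $\alpha\le b^2+h<2\epsilon^2$.

\emph{The second component.} Let $G_j\le2$ be the minimum of $\int_0^1\frac12(y+1)^2dt$ over the choices of $j$ instants at which $y$ is reset. An execution with $j$ resets has at least $2j$ jumps and costs at least $G_j+2jh$. This cost is attained, and only with exactly $2j$ jumps and no time spent in $\mathsf B'$.

Any $j$ resets leave an interval of length $2s\in[1/(j+1),1]$ with no reset in its interior. At the midpoint we have $y\geq1-e^{-s}$. An additional reset there does not increase $y$ at any time, and it lowers $\int y\,dt$ by at least $(1-e^{-s})^2\ge(2s/3)^2$. As $l_{\mathsf B}$ has slope at least one for $y\ge0$, it follows that $G_j-G_{j+1}\geq1/(9(j+1)^2)$. For $j<\nu$ this exceeds $4\epsilon^2$, because $\nu<m/2$. In view of (\ref{E:PAR}),
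\begin{equation}
\label{E:GAIN}
G_j+2jh>G_\nu+2\nu h+3\epsilon^2\qquad(0\le j<\nu).
\end{equation}

\emph{Allocation of the jumps.} Consider the candidate which uses one optimal jump in the first component, $\nu$ optimal resets in the second, and, for even $m$ only, the transition $\mathsf C\to\mathsf C'$ at time $1$. It has $m$ jumps, and its cost is less than $2\epsilon^2+2+h<4$. For even $m$, staying in $\mathsf C$ costs $4$, so every plan leaves $\mathsf C$. For either parity, a plan therefore has at most $2\nu+1$ jumps in the first two components, and it costs at least as much as the candidate in the third.

By (\ref{E:GAIN}) and $\alpha<2\epsilon^2$, an execution of this kind with fewer than $\nu$ resets of $y$ is more expensive than the candidate. Hence a plan has exactly $\nu$ such resets, and at most one jump in the first component. Each of its components then costs at least as much as in the candidate, so equality holds in all three. It follows that the first component makes one of the optimal choices found above, that no time is spent in $\mathsf B'$, and that $\mathsf C$ is not left before time $1$.

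\emph{The closed loop.} Jumps planned for time $1$ are never executed, so the discrete state after one period is again $(\mathsf A,\mathsf B,\mathsf C)$. If the exit is planned, then $x_1\le a$ and $(x_1,x_2)$ moves to $(x_1+\tau,x_2)$. If the turn is planned, then $a\le x_1\le2a$ and $(x_1,x_2)$ moves to $(\tau-x_2,x_1)$. Thus $Z$ is invariant. Along a closed loop from $Z$, the coordinate $x_1$ remains in $[-2a,2a]$ and increases at unit speed between turns. Therefore $L\le4a(N(L)+1)$, and $4a\le12(mh+\tau)$.
\end{proof}

\begin{remark}
Fix $m$ and let $h\to0$ with $\tau\le h$. On the time interval $[0,1]$ the capped controller of Theorem~\ref{TH:2} executes a number of jumps of order $1/h$. If the cap is removed and nothing else is changed, Theorem~\ref{TH:1} applied on $Y$ shows that $O(h^{-1/2})$ jumps are executed. The effect is not caused by the resets. For $m=1$ the first component suffices, and its reset can be eliminated by storing the number of turns modulo four in the discrete state and rotating the coordinates accordingly.
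\end{remark}

\section{Remarks on Extending the Results}
\label{S:RX}

\subsection{Unbounded inputs}
The affine systems of \cite{Tav} have no input constraints. They are covered as follows.

\begin{proposition}
Theorem~\ref{TH:1} also holds for $U=\mathbb{R}^{n_u}$ and square integrable inputs if every $f_q$ is affine in $(x,u)$, if $\psi$, $\kappa$, and $\mathcal R$ are as in Assumption~\ref{A:1}, and if
\[
l_q(x,u)=l^0_q(x)+\tfrac12(u-\bar u_q)^\top W_q(u-\bar u_q)
\]
with $l^0_q\geq0$ quadratic and $W_q$ positive definite.
\end{proposition}

\begin{proof}
Comparison with the zero input and no jumps shows that a plan from $Q\times X$ costs at most $C$. Hence $hn\le C$ and $\|u\|_{L^2}\le C$, and its states are bounded by (\ref{E:VOL}). Keep the jumps fixed and vary the input in a bounded direction $\phi$. By (\ref{E:VOL}), the variation of the states is at most $C\|\phi\|_{L^1}$. The first variation of $J$ vanishes, so that
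\[
\Big|\int_0^T(u-\bar u_{q(t)})^\top W_{q(t)}\,\phi\,dt\Big|\le C(1+hn)\|\phi\|_{L^1}\le C\|\phi\|_{L^1}.
\]
Thus $|u|\le C$ almost everywhere. Every plan is therefore also a plan for the problem in which $U$ is a fixed large ball, and Theorem~\ref{TH:1} applies to that problem.
\end{proof}

\subsection{Contracting resets}
In the refrigeration example of \cite[Section~6]{Tav}, every jump replaces one coordinate $\rho$ by $w_2\rho+w_3$, with $0<w_2<1$, and leaves the others unchanged. For such resets $\mathcal R$ is infinite but bounded. The resets of any two paths with at least $k$ edges differ by $O(w_2^k)$. A path with more than $k+|Q|$ edges, where $|Q|$ is the number of discrete states, can be shortened by deleting a cycle of length at most $|Q|$. Hence $K(\eta)\le C\log(2/\eta)$ for $0<\eta\le1$, and (\ref{E:GEN}) with $\eta=h$ gives
\[
N(L)\le C(1+L)\left(\sqrt{\frac{\log(2/h)}{h}}+\frac{\log(2/h)}{mh}\right).
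\]
We do not claim that the logarithms are necessary.

\subsection{Inexact plans and model errors}

\begin{proposition}
In the setting of Theorem~\ref{TH:1}, let $\tau\le T\sqrt\omega$ with $\omega$ as in (\ref{E:OM}). Suppose that each $E_k$ obeys the cap but only satisfies $J(E_k)\le V(T,z_k)+\mu_k$. Suppose also that $z_{k+1}$ has the predicted discrete state and a continuous state within distance $\mu_k$ of the predicted one. If all $z_k$ lie in $Q\times X$, then
\[
hN(L)\le C(1+L)\sqrt\omega+C\sum_{k<\ell}\mu_k .
\]
\end{proposition}

\begin{proof}
We repeat the proof of Lemma~\ref{LM:5}, using Lemmas~\ref{LM:1}, \ref{LM:2}, and \ref{LM:4} on $Y$ and letting $I_k$ be the predicted running cost. Since $V$ is Lipschitz, (\ref{E:STEP}) holds with the additional term $C\mu_k$. This settles the case $\omega>1$.

For $\omega\le1$, apply the inputs and jumps of a window to the model, starting from $z_k$. Removing the state errors one at a time and using Lemma~\ref{LM:1}, we see that the final state and running cost of this execution differ from $z_{k+p}$ and $\sum_{j<p}I_{k+j}$ by at most $C\sum_{j<p}\mu_{k+j}$. Hence (\ref{E:WIN}) holds with this additional term. Each $\mu_i$ occurs in at most $p$ windows, whose sum is divided by $p$, and in at most two boundary blocks. The choice $p=\lfloor T\sqrt\omega/\tau\rfloor$ completes the proof.
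\end{proof}

\section{Case Study}
\label{S:CS}
It remains to show that the term $h^{-1/2}$ is needed, and that replanning alone can produce it. Consider a heater which is off ($q=0$) or on ($q=1$). Both transitions are allowed, there are no resets, and $\kappa_\theta=1$. The controller pays for energy and for the final deviation of the temperature:
\begin{equation}
\label{E:TH}
\dot x=q-x,\qquad l_q=cq,\qquad \psi_q(x)=\tfrac12e^{2T}(x-r)^2 .
\end{equation}
Here $c>0$ and $r=1-e^{-T}(1-x^*-c)$ for some $x^*\in(0,1)$. Constants in this section may depend on $c$, $x^*$, and $T$. We write $d=x-x^*$ and $b=2(1+c)$. The plans are described by the following lemma, which is proved in Appendix~\ref{AX:A}.

\begin{lemma}
\label{LM:7}
There are a number $d_0>0$, a function $s:[-d_0,d_0]\to[0,T)$, and thresholds $d_h=2\sqrt{(1+c)h}+O(h)$ with the following properties. We have $s(d)=0$ for $d\le0$ and $s(d)\ge d/b$ for $d>0$. For small $h$, $m\ge2$, and $|d|\le d_0$:
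\begin{itemize}
\item the plan from $q=0$ has a single jump, at time $s(d)$;
\item the plan from $q=1$ has no jump if $d<d_h$, and two jumps, at times $0$ and $s(d)$, if $d>d_h$. If $d=d_h$, these two are the only plans.
\end{itemize}
\end{lemma}

\begin{theorem}
\label{TH:3}
Consider (\ref{E:TH}) with $2\le m\le\infty$, sufficiently small $h$, and $\tau\le\sqrt h$. Every closed loop from $(1,x^*)$ stays in $[0,1]$, and each of its plans contains at most two jumps. When continued indefinitely, it switches the heater off infinitely often, at intervals of length
\begin{equation}
\label{E:PER}
\frac{2\sqrt{(1+c)h}}{x^*(1-x^*)}+O(h+\tau).
\end{equation}
In particular, $\liminf_{L\to\infty}N(L)/L\ge1/(C\sqrt h)$.
\end{theorem}

\begin{proof}
We show by induction over the periods that
\begin{equation}
\label{E:BAND}
-\tau\le d(t)\le d_h+(b+1)\tau .
\end{equation}
For small $h$, Lemma~\ref{LM:7} applies in this range and $x\in(0,1)$. The interval $[0,1]$ is invariant and $|\dot x|\le1$ on it. In a period which starts with $d\le0$, the heater is on throughout and $d$ increases. In a period which starts with $d>d_h+b\tau$, the heater is off throughout and $d$ decreases. Since $d$ changes by at most $\tau$ in a period, (\ref{E:BAND}) follows.

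The heater is switched off only when $d\ge d_h$. It is switched on only in a period which starts with $s(d)<\tau$, and hence with $d<b\tau$, and $d$ does not increase between the start of that period and the switch. By (\ref{E:BAND}), the two kinds of switch therefore occur at $d=d_h+O(\tau)$ and $d=O(\tau)$, respectively. Between switches, $d$ decreases at speed $x^*+O(\sqrt h)$ or increases at speed $1-x^*+O(\sqrt h)$. Every phase must end because of (\ref{E:BAND}), and a full cycle lasts
\[
\big(d_h+O(\tau)\big)\Big(\frac1{x^*}+\frac1{1-x^*}+O(\sqrt h)\Big),
\]
which is (\ref{E:PER}).
\end{proof}

This completes the answer to Problem~\ref{PB:1} for finite $\mathcal R$ and short controller periods.

\begin{corollary}
For sufficiently small $h$, all $2\le m\le\infty$, and all $\tau\le\sqrt h$, the bound (\ref{E:MAIN}) is attained up to a constant factor, as $L\to\infty$, by a closed loop of one of two fixed affine systems with quadratic costs and finite $\mathcal R$.
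\end{corollary}

\begin{proof}
If $mh+\tau\le\sqrt h/11$, the second term in (\ref{E:MAIN}) dominates and Theorem~\ref{TH:2} applies. Otherwise the sum of the two terms is at most $12/\sqrt h$, and Theorem~\ref{TH:3} applies with any fixed $c$, $x^*$, and $T$.
\end{proof}

\section{Conclusion}
The number of jumps in the plans of a hybrid MPC controller is a poor indicator of the number it executes. For smooth systems with controlled jumps, finitely many composed affine resets, and no state or terminal constraints, the executed rate in a given ball is at most of the order $h^{-1/2}+(mh+\tau)^{-1}$. This order is attained for small $h$, $m\ge2$, and $\tau\le\sqrt h$. A jump cost alone thus guarantees an average time between jumps of order at least $\sqrt h$, independently of the controller period, while a cap much smaller than $h^{-1/2}$ can destroy this guarantee. The example for the dependence on $m$ is specially constructed, and we have not shown that its behavior is typical. The sharp dependence on $m$ for systems without resets, and the effects of guards, state constraints, and jump instants restricted to a grid, are not settled here.

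\appendix
\section{Calculation of the plans for the thermostat}
\label{AX:A}

\begin{proof}[Proof of Lemma~\ref{LM:7}]
Let $\Omega\subset[0,T]$ be the set of times at which the heater is off, and put $v=\int_\Omega e^t\,dt$. Solving (\ref{E:TH}) gives $e^T(x(T)-r)=d-c-v$. The cost of an execution with $n$ jumps is therefore
\[
cT+\tfrac12(d-c)^2+\Phi(\Omega)+nh,\qquad \Phi(\Omega)=c\,(v-|\Omega|)+\tfrac12v^2-dv .
\]
Since $e^t$ is increasing, $|\Omega|\le\log(1+v)$, with equality exactly when $\Omega$ is an initial interval up to a null set. Thus $\Phi(\Omega)$ is at least
\[
c\,\big(v-\log(1+v)\big)+\tfrac12v^2-dv .
\]
This function is strictly convex on $v\ge0$, and its minimizer $v(d)$ solves $v+cv/(1+v)=d_+$. For small $d_0$ it follows that $\Phi$ is minimized only by $\Omega=[0,s(d)]$, with the value $-\Gamma(d)$, where
\[
s(d)=\log\big(1+v(d)\big)=\frac{d_+}{1+c}+O(d_+^2),\qquad \Gamma(d)=\frac{d_+^2}{2(1+c)}+O(d_+^3).
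\]
This gives the stated properties of $s$. Since $\Gamma'(d)=v(d)>0$ for $d>0$, the equation $\Gamma(d_h)=2h$ has a unique solution for small $h$, and $d_h=2\sqrt{(1+c)h}+O(h)$.

If $\Omega$ is a final interval $[t,T]$, then $v\ge|\Omega|(e^T-1)/T$. Hence $v-|\Omega|\ge\beta v$ with $\beta=1-T/(e^T-1)>0$. Taking $d_0\le c\beta$, we obtain $\Phi(\Omega)\geq v^2/2$ for every final interval.

From $q=0$, the execution without jumps has $\Phi\geq(e^T-1)^2/2>h$ for small $h$. Every other execution has $\Phi+nh\geq h-\Gamma(d)$, with equality only for a single jump at $s(d)$.

From $q=1$, the execution without jumps has $\Phi=0$. One jump produces a final interval, so that $\Phi+h>0$. Two or more jumps give $\Phi+nh\geq2h-\Gamma(d)$, which is positive for $d<d_h$. For $d\geq d_h$ this lower bound is attained only by two jumps at $0$ and $s(d)$. It is zero for $d=d_h$ and negative for $d>d_h$.
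\end{proof}

\end{document}
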